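# Sharp Thresholds for Outlier-Robust Weak Recovery in Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples an efficient algorithm needs to correlate with the hidden subspace of a Gaussian multi-index model when an adversary may replace some of the samples. On clean data in dimension $d$, spectral methods succeed with $\alpha d$ samples once $\alpha$ exceeds a known constant $\alpha_c$. We identify a strictly larger constant $\alpha_+$ that governs the robust problem. For $\alpha>\alpha_+$, a polynomial-time algorithm tolerates a constant fraction of arbitrary outliers. For $\alpha<\alpha_+$, we prove a low-degree lower bound that needs only $d^{1/2+\eta}$ outliers, for any $\eta>0$. The exponent $1/2$ is sharp: with $o(\sqrt{d/\log d})$ outliers, a second efficient algorithm reaches $\alpha_c$. Exponential time reaches $\alpha_c$ even with a constant fraction of outliers, so the gap is computational. For real phase retrieval the threshold jumps from $1/2$ to about $0.624$, and for other links the jump can be arbitrarily large.

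## 1 Introduction

In a multi-index model, the label of a Gaussian vector $x\in\mathbb R^d$ depends only on a few hidden coordinates:
$$y\sim \mathsf P(\,\cdot\mid W^\top x),\qquad W\in\mathbb R^{d\times p}.$$
Phase retrieval and narrow two-layer networks are standard instances. The first step in learning such a model is *weak recovery*: finding an estimate with non-vanishing correlation with the span of $W$.

For clean data this step is well understood. Troiani et al. (2025) computed the threshold $n/d=\alpha_c$ of approximate message passing. Defilippis et al. (2025) linearized that algorithm and obtained a spectral method that weights each sample by a $p\times p$ *matrix* depending on its label. Krzakala, Mergny and Piccolo (2026) proved that this method attains $\alpha_c$ even when the weights do not commute.

A single bad sample can change the top eigenvector. Buna and Rebeschini (2025) singled out spectral initialization as the obstacle to efficient outlier-robust phase retrieval. Das and Batra (2026) overcame it with a near-linear number of samples, and Das, Chatterjee and Batra (2026) treated further single-index models. These results do not locate the transition, which leaves the following question.

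> *What is the exact sample threshold for efficient weak recovery when some samples are chosen by an adversary?*

**Main contributions —** We define an explicit constant $\alpha_+>\alpha_c$ and establish the following picture. Here $k$ is the number of corrupted samples, and $\varepsilon>0$ is a small constant that depends on $\alpha$ and the model.

| Corruption | Running time | Recovery for | Low-degree hardness for |
|---|---|---|---|
| $k=o(\sqrt{d/\log d})$ | polynomial | $\alpha>\alpha_c$ | $\alpha<\alpha_c$ |
| $d^{1/2+\eta}\le k\le\varepsilon n$ | polynomial | $\alpha>\alpha_+$ | $\alpha<\alpha_+$ |
| $k\le\varepsilon n$, labels only | polynomial | $\alpha>\alpha_c$ | $\alpha<\alpha_c$ |
| $k\le\varepsilon n$ | $e^{O(d)}$ | $\alpha>\alpha_c$ | — |

A few outliers can greatly increase the conditional covariance of $W^\top x$ given $y$, but they can hardly decrease it. The adversary therefore picks the hardest model whose conditional covariances dominate the true ones. We apply the construction of Defilippis et al. to that model. By duality the resulting weights are positive semidefinite, and positive weights can be protected by trimming.

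The algorithmic results are unconditional. The hardness result is a theorem about polynomials, and its extension to all efficient algorithms rests on the low-degree conjecture.

**Other related works —** Scalar spectral methods were analyzed by Lu and Li (2020), Mondelli and Montanari (2018), and Kovačević, Zhang and Mondelli (2025).

In community detection, the Kesten–Stigum threshold survives a small fraction of corrupted edges or nodes (Ding et al., 2021, 2023; Mohanty, Raghavendra and Wu, 2024). It does move under a monotone adversary with no budget (Moitra, Perry and Wein, 2016). In our setting a vanishing fraction of corruptions already moves the threshold.

Several of our tools are borrowed.

- Maximizing a trimmed variance comes from robust PCA (Xu, Caramanis and Mannor, 2013; Jambulapati, Li and Tian, 2020).
- The $\ell_1$ relaxation comes from sparse PCA (d'Aspremont et al., 2007).
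- Hiding moments with rare large outliers is due to Diakonikolas, Kane and Stewart (2017) and Diakonikolas, Kong and Stewart (2019).
- The low-degree calculation follows Bandeira, Kunisky and Wein (2020) and Damian et al. (2024).
- Bounding a spectral edge on Fock space goes back to Lehner (1999). Krzakala, Mergny and Piccolo (2026) also use it for matrix weights.

## 2 Setting and Notations

**Notations —** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\lambda_1$ for the largest eigenvalue. A symmetric matrix splits into positive and negative parts as $A=A_+-A_-$. For symmetric $B$, the matrix $B\otimes S$ acts on $V\in\mathbb R^{d\times p}$ by $V\mapsto SVB$. Constants $c,C>0$ do not depend on $d$. "W.h.p." means with probability tending to one.

**The corrupted model —** Fix $p$ and let $n/d\to\alpha\in(0,\infty)$. Let $W^\top W=I_p$. The clean samples are i.i.d., with
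$$x_i\sim\mathsf N(0,I_d),\qquad z_i=W^\top x_i,\qquad y_i\sim\mathsf P(\cdot\mid z_i).$$
The channel $\mathsf P$ is fixed and known, and the labels lie in a Euclidean space. Set
$$G(y)=\mathbb E[zz^\top\mid y]-I.$$
As in Defilippis et al. (2025), we assume that $\mathbb E[z\mid y]=0$ and that $G$ is not almost surely zero. Note that $\mathbb EG=0$, $G\succeq-I$ and $\mathbb E|G|^2<\infty$.

An adversary who sees $W$ and all the data replaces at most $k$ samples. The learner knows $k$ and receives the resulting pairs $(\tilde x_i,\tilde y_i)$.

**Definition 2.1 (Robust weak recovery).** An estimator $\hat V\in\mathbb R^{d\times p}$ with $|\hat V|=1$ achieves weak recovery under $k$ corruptions if, for some $c>0$, we have $|W^\top\hat V|\ge c$ w.h.p., uniformly over $W$ and the adversary.

**Two thresholds —** For a square-integrable symmetric matrix function $H(y)$, let $\mathcal F_H(R)=\mathbb E[HRH]$. Let $\rho(H)$ be the norm of $\mathcal F_H$ on $(\mathbb R^{p\times p},|\cdot|)$. With $\mathcal M=\{M\succeq0:|M|=1\}$, Appendix A shows that
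$$\rho(H)=\max_{M\in\mathcal M}\mathbb E\,\big|M^{1/2}HM^{1/2}\big|^2. \tag{1}$$
The clean threshold is $\alpha_c=1/\rho(G)$. The robust threshold keeps only the positive part:
$$\boxed{\ \frac1{\alpha_+}=\max_{M\in\mathcal M}\mathbb E\,\Big|\big(M^{1/2}G(y)M^{1/2}\big)_+\Big|^2\ } \tag{2}$$
Fix a maximizer $M_\star$ of (2). With inverses taken on its range, define
$$K_\star(y)=M_\star^{-1/2}\big(M_\star^{1/2}G(y)M_\star^{1/2}\big)_+M_\star^{-1/2}\succeq0 .$$

**Preprocessing —** Partition the label space into finitely many *classes* of positive probability. A bar denotes conditional expectation given the class. The partition does not depend on $d$ and is chosen in Appendix B. We use two matrix functions:

- the *positive* choice $K=\bar K_\star/\gamma$, with $\gamma=(\alpha/\alpha_+)^{3/4}$, for $\alpha>\alpha_+$;
- the *signed* choice $K=\bar G/\gamma$, with $\gamma=(\alpha/\alpha_c)^{3/4}$, for $\alpha>\alpha_c$.

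In both cases $I+K\succ0$. We put
$$\Theta=K(I+K)^{-1},\qquad \Lambda=I+\alpha\,\mathbb EK,\qquad \mathcal T=\Lambda^{-1/2}\Theta\Lambda^{-1/2},\qquad \mathbf T=\frac1d\sum_i\mathcal T(y_i)\otimes x_ix_i^\top .$$
For the signed choice $\Lambda=I$, and $\mathbf T$ is the matrix $\mathbf T_\gamma$ of Defilippis et al. for the discretized labels. For the positive choice $0\preceq\mathcal T\preceq I$.

With $u_i(V)=V^\top x_i/\sqrt d$, we have $\langle V,\mathbf TV\rangle=\sum_iu_i^\top\mathcal T(y_i)u_i$. Tildes denote the same quantities computed from the corrupted data.

**Estimators —** Both estimators begin by pruning. Let $C_1=(2+\sqrt\alpha)^2$. Find $\omega\in[0,1]^n$ with
$$\sum_i(1-\omega_i)\le k,\qquad \Big\|\sum_i\omega_i\tilde x_i\tilde x_i^\top\Big\|\le C_1d,$$
and set $\tilde x_i=0$ whenever $\omega_i<1/2$. This convex problem is w.h.p. feasible, as the indicator of the clean samples shows. The result has at most $3k$ corruptions and satisfies $\|\sum_i\tilde x_i\tilde x_i^\top\|\le2C_1d$. In the two programs below, $k$ stands for this enlarged budget.

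1. **Trimmed method** (positive choice). Over the second-moment matrices of a random $V$ with $\mathbb E|V|^2=1$, maximize
$$\min_{|S|=n-k}\ \sum_{i\in S}\mathbb E\big[\tilde u_i^\top\mathcal T(\tilde y_i)\tilde u_i\big]. \tag{3}$$

2. **Sparse-slack method** (signed choice). Let $L=(\mathcal T_-)^{1/2}$ and $C_0=2C_1\max_y\|\mathcal T(y)\|$. Consider the second-moment matrices of a random pair $(V,e)$, with $e=(e_1,\dots,e_n)\in(\mathbb R^p)^n$. Require $\mathbb E|V|^2=1$, and require the entrywise $\ell_1$ norm of $\mathbb E[ee^\top]$ to be at most $C_0pk$. Maximize
$$\min_{|S|=n-k}\ \sum_{i\in S}\mathbb E\big[\tilde u_i^\top\mathcal T_+(\tilde y_i)\tilde u_i\big]-\sum_{i=1}^n\mathbb E\big|L(\tilde y_i)\tilde u_i-e_i\big|^2. \tag{4}$$

Each program maximizes a concave function of a positive semidefinite matrix under convex constraints. It can be solved to any fixed additive accuracy in polynomial time. The output $\hat V$ is a top unit eigenvector of $Y$, the $dp\times dp$ second-moment matrix of $V$.

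Trimming prevents the adversary from creating a false spike. Negative weights also let the adversary cancel the true spike, by giving them to covariates aligned with $W$. The first method has no negative weights. The second lets the slack $e$ absorb such samples.

## 3 Main Technical Results

### 3.1 The least favorable model

**Proposition 3.1 (Duality).** We have
$$\frac1{\alpha_+}=\min_{H\succeq G\ \mathrm{a.s.}}\rho(H),\qquad \rho(K_\star)\le\frac1{\alpha_+},\qquad \mathbb E\operatorname{tr}(M_\star GM_\star K_\star)=\frac1{\alpha_+}.$$
Moreover $\alpha_c<\alpha_+<\infty$, and $\alpha_c^{-1}\le\alpha_+^{-1}+\sqrt{p/\alpha_+}$.

The first identity describes the adversary's strategy. The other two produce a spike with positive weights. Let $\mathbf T^\perp$ be the compression of $\mathbf T$ to $\{V:W^\top V=0\}$.

**Proposition 3.2 (Spectral transition).** For either choice of $K$ there is $g>0$ such that, w.h.p.,
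$$\lambda_1(\mathbf T^\perp)\le1,\qquad\lambda_1(\mathbf T)\ge1+g,\qquad\|\mathbf T\|\le C.$$
If the labels take finitely many values and $\alpha_+<\alpha\le2\alpha_+$, the positive choice has $g\ge c(\alpha-\alpha_+)^2$, where $c$ depends only on the channel.

### 3.2 Many outliers

**Theorem 3.3 (Recovery above $\alpha_+$).** For every $\alpha>\alpha_+$ there is $\varepsilon>0$ such that the trimmed method achieves weak recovery under $\varepsilon n$ corruptions. For finitely many label values and $\alpha\le2\alpha_+$, it suffices that $\varepsilon\log(e/\varepsilon)\le c(\alpha-\alpha_+)^2$.

For the converse, fix a bounded function $\Sigma(y)\succeq0$ and $1\le k\le n$, and put $\varepsilon=k/(2n)$. Define two distributions.

- Under $\mathbb P$, the frame $W$ is uniformly random and the samples come from the model. Independently with probability $\varepsilon$, each $x_i$ is then shifted by $Wh_i$, where $h_i\sim\mathsf N(0,\Sigma(y_i)/\varepsilon)$. We append $\lceil\log d\rceil$ independent *probes* drawn from $\mathsf N(0,I+WW^\top)$.
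- Under $\mathbb Q$, the labels have the same law. All covariates and probes are independent standard Gaussian vectors, independent of the labels.

The probes serve only to turn an estimator into a test. Define
$$\mathrm{Adv}_D=\sup_f\frac{\mathbb E_{\mathbb P}f}{\sqrt{\mathbb E_{\mathbb Q}f^2}}.$$
The supremum is over polynomials of degree at most $D$ in the covariates and probes, whose coefficients are square-integrable functions of the labels.

**Theorem 3.4 (Hardness below $\alpha_+$).** Let $\alpha<\alpha_+$.

1. There is a bounded $\Sigma\succeq0$ such that $\mathrm{Adv}_D=O(1)$ whenever $1\le D\le k^2/(d\log^2d)$. If $\alpha<\alpha_c$, one may take $\Sigma=0$ and $k=n$, so that no sample is altered.
2. If $k\to\infty$, any estimator that achieves weak recovery under $k$ corruptions yields a test between $\mathbb P$ and $\mathbb Q$ with vanishing error. The overhead is polynomial.

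For $k\ge d^{1/2+\eta}$, part 1 reaches polynomially large degree. The low-degree conjecture (Hopkins, 2018) predicts that no polynomial-time test then has vanishing error. Under that prediction, $\alpha_+$ is the exact threshold. As usual, the prediction does not account for lattice methods that exploit noiseless labels (Song, Zadik and Bruna, 2021).

### 3.3 When the clean threshold survives

**Theorem 3.5 (Few outliers).** For every $\alpha>\alpha_c$ and $k=o(\sqrt{d/\log d})$, the sparse-slack method achieves weak recovery under $k$ corruptions.

**Theorem 3.6 (Labels only, or exponential time).** For every $\alpha>\alpha_c$ there is $\varepsilon>0$ with the following properties.

1. If at most $\varepsilon n$ labels and no covariates are corrupted, the top eigenvector of the signed matrix $\tilde{\mathbf T}$ achieves weak recovery.
2. An algorithm running in time $e^{O(d)}$ achieves weak recovery under $\varepsilon n$ arbitrary corruptions.

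Appendices A and B prove the propositions. Appendix C gives a delocalization lemma, and Appendices D to F prove the theorems.

## 4 Examples

Formula (2) simplifies in two cases. In both, $H=G_+$ gives the matching upper bound in Proposition 3.1.

- Suppose the matrices $G(y)$ share an eigenbasis, with eigenvalues $\mu_j(y)$. Taking $M$ of rank one gives $\alpha_+^{-1}=\max_j\mathbb E(\mu_j)_+^2$.
- Suppose $\mathbb E[G_+^2]=bI$. Taking $M=I/\sqrt p$ gives $\alpha_+^{-1}=b$.

Let $\varphi$ be the standard normal density.

| Label | $\alpha_c$ | $\alpha_+$ |
|---|---|---|
| $\lvert z\rvert$ | $1/2$ | $\big(2\Pr(\lvert z\rvert>1)+4\varphi(1)\big)^{-1}\approx0.624$ |
| $z_1^2+z_2^2$ | $1$ | $e/2$ |
| $\operatorname{sign}(z_1z_2)$ | $\pi^2/4$ | $\pi^2/2$ |
| $z_1/z_2$ | $1$ | $2$ |
| $\mathbf 1\{\lvert z\rvert\le t\}$, as $q=\Pr(y=1)\to0$ | $\sim1/q$ | $\sim1/q^2$ |

For $z_1/z_2$ we have $G=2zz^\top/|z|^2-I$, and these matrices do not commute. Restricting (2) to rank-one $M$, which corresponds to scalar weights, would give $4$ instead of $2$.

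In the last row $G(1)\to-1$ and $G(0)\sim q$, so almost all of the signal is a deficit of variance. This shows that the quadratic loss allowed by Proposition 3.1 does occur.

## 5 Conclusion and Perspectives

Clean spectral methods use both an excess and a deficit of conditional variance. With many more than $\sqrt d$ outliers, our results indicate that efficient algorithms can use only the excess, as measured by (2).

Three questions remain open. The first is the exact threshold at a fixed corruption fraction that is not small. The second is the behavior in the window $k\asymp\sqrt d$. The third is whether the lower bound can be derived from a standard hardness assumption by reduction.

## Appendix A. Proof of Proposition 3.1

**Formula (1).** Since $\mathcal F_H$ is self-adjoint, $\rho(H)=\max_{|R|=1}|\mathbb E\operatorname{tr}(R^\top HRH)|$. Splitting the singular values evenly gives $R=AB$ with $AA^\top\in\mathcal M$ and $B^\top B\in\mathcal M$. Then
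$$\operatorname{tr}(R^\top HRH)=\langle A^\top HA,\,BHB^\top\rangle .$$
Cauchy–Schwarz gives "$\le$" in (1), and taking $R=M$ gives "$\ge$".

By (1), $\rho$ is convex and continuous on $L^2$, and it does not increase under conditional expectation. Also $\rho(H)\ge\mathbb E|H|^2/p$. Hence $\rho$ attains its minimum on the closed convex set $\{H\succeq G\}$, at some $H_\star$.

**The minimum for fixed $M$.** Put $A=M^{1/2}GM^{1/2}$. If $B\succeq A$, then
$$|B|^2=|A_+|^2+2\langle B-A,A_+\rangle+|B-A_+|^2\ge|A_+|^2+|B-A_+|^2. \tag{5}$$
Therefore $\min_{H\succeq G}\mathbb E|M^{1/2}HM^{1/2}|^2=\mathbb E|A_+|^2$. The minimum is attained at $H=G+M^{-1/2}A_-M^{-1/2}$.

**Exchanging minimum and maximum.** Write $M=Q^{1/2}$, where $Q\succeq0$ has unit trace. The function $\mathbb E\operatorname{tr}(HQ^{1/2}HQ^{1/2})$ is continuous and convex in $H$. It is concave in $Q$ by the Wigner–Yanase concavity theorem (Lieb, 1973). Sion's minimax theorem gives $\rho(H_\star)=1/\alpha_+$.

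**Properties of $K_\star$.** Now take $M=M_\star$. We have
$$\mathbb E|M_\star^{1/2}H_\star M_\star^{1/2}|^2\le\rho(H_\star)=\mathbb E|A_+|^2,$$
so (5) forces $M_\star^{1/2}H_\star M_\star^{1/2}=A_+$. Thus $K_\star=\Pi H_\star\Pi$, where $\Pi$ projects onto the range of $M_\star$. It follows that $\mathcal F_{K_\star}$ is a compression of $\mathcal F_{H_\star}$, and $\rho(K_\star)\le1/\alpha_+$. Also
$$\mathbb E\operatorname{tr}(M_\star GM_\star K_\star)=\mathbb E\langle A,A_+\rangle=1/\alpha_+ .$$

**Comparison with $\alpha_c$.** For every $M$ we have $\mathbb EA=0$, so $\mathbb E\operatorname{tr}A_-=\mathbb E\operatorname{tr}A_+$. Taking $M=I/\sqrt p$ shows that $\alpha_+<\infty$. Taking $M=M_\star$ shows that $\mathbb E|A_-|^2>0$, and hence $\alpha_c<\alpha_+$.

Finally, $A\succeq-I$ for every $M\in\mathcal M$. Therefore
$$\mathbb E|A_-|^2\le\mathbb E\operatorname{tr}A_-=\mathbb E\operatorname{tr}A_+\le\sqrt{p/\alpha_+}.$$
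Adding $\mathbb E|A_+|^2\le1/\alpha_+$ gives the last claim. ∎

## Appendix B. Proof of Proposition 3.2

Let $M=M_\star$ for the positive choice. For the signed choice, let $M$ maximize (1) with $H=G$. Let $a>1$ denote $\alpha/\alpha_+$ or $\alpha/\alpha_c$, respectively. By Appendix A,
$$\theta:=\alpha\rho(K)\le a^{-1/2}<1 .$$
As the partition is refined, martingale convergence gives
$$\kappa:=\alpha\,\mathbb E\operatorname{tr}(MGMK)-1\longrightarrow a^{1/4}-1 .$$
Fix a partition with $\kappa>0$. If there are finitely many label values, use singletons.

Index the classes by $s$. Let $n_s$ be the size of class $s$, and put
$$\nu_s=\alpha\Pr(s),\qquad C_s=\mathbb E[zz^\top\mid s].$$
We have $C_s\succ0$ because $z$ has a density. In a basis that starts with the columns of $W$, the covariates of class $s$ form a matrix $X_s=[Z_s,\Xi_s]$. The $\Xi_s$ are standard Gaussian matrices, independent of all the $(z_i,y_i)$. Moreover $Z_s^\top Z_s/d\to\nu_sC_s$. Define
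$$w_s^{(d)}=\Xi_s^\top\Xi_s/d,\qquad A_d=\Lambda\otimes I-\sum_s\Theta_s\otimes w^{(d)}_s .$$
The bound $\|\mathbf T\|\le C$ follows from $\|\sum_ix_ix_i^\top\|\le C_1d$.

### B.1 The bulk

We use two known facts.

- *Strong asymptotic freeness* (Capitaine and Donati-Martin, 2007; for real matrices, Collins and Male, 2014, and Fan, Sun and Wang, 2021). Independent Wishart matrices $w_s^{(d)}$ converge to freely independent free Poisson variables $w_s$ of rates $\nu_s$. Normalized traces of polynomials converge. The spectrum of any self-adjoint polynomial with fixed matrix coefficients lies w.h.p. in any given neighborhood of the limiting spectrum.
- *The Fock model* (Nica and Speicher, 2006). On the full Fock space with vacuum $\Omega$, one may take $w_s=\ell_s\ell_s^*+\sqrt{\nu_s}(\ell_s+\ell_s^*)+\nu_s$. Here $\ell_s^*\ell_t=\delta_{st}$ and $\ell_s^*\Omega=0$.

Let $\mathsf E$ be the $p\times p$ matrix-valued vacuum expectation, and define
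$$A=\Lambda\otimes1-\sum_s\Theta_s\otimes w_s,\qquad N=\sum_s\sqrt{\nu_s}\,K_s\otimes\ell_s,\qquad J=1-\sum_s\Theta_s\otimes\ell_s\ell_s^* .$$
The operator $N$ plays the role of the linearized message-passing operator of Defilippis et al.

From $(I-\Theta_s)K_s=\Theta_s$ and $K_s\Theta_s=K_s-\Theta_s$ we get
$$JN=\sum_s\sqrt{\nu_s}\,\Theta_s\otimes\ell_s,\qquad N^*JN=\sum_s\nu_s(K_s-\Theta_s)\otimes1 .$$
These give the factorization
$$A=(1-N)^*J(1-N). \tag{6}$$

The projections $\ell_s\ell_s^*$ are mutually orthogonal and $I-\Theta_s\succ0$, so $J\succeq c$. Also $(N^j)^*N^j=(\alpha\mathcal F_K)^j(I)\otimes1$, which has norm at most $\sqrt p\,\theta^j$. Hence $1-N$ is invertible, and $A\succeq c'$ for some $c'>0$. It follows that $A_d\succeq c'/2$ w.h.p., which gives $\lambda_1(\mathbf T^\perp)\le1$.

For $v\in\mathbb R^p$, (6) gives $A^{-1}(v\otimes\Omega)=\sum_{j\ge0}N^j(v\otimes\Omega)$, and the terms are orthogonal. Since $w_s\Omega=\nu_s\Omega+\sqrt{\nu_s}\,\ell_s\Omega$, we obtain
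$$\mathsf E[w_sA^{-1}]=\nu_s(I+K_s),\qquad\operatorname{tr}\mathsf E[A^{-2}]\le\frac p{1-\theta}. \tag{7}$$
By polynomial approximation, the corresponding normalized partial traces for $A_d$ converge to these quantities.

### B.2 The spike

Consider the quadratic form
$$\mathcal Q(V)=\sum_iu_i^\top\Theta(y_i)u_i-\operatorname{tr}(V\Lambda V^\top).$$
For $V=WM+U$ with $W^\top U=0$,
$$\mathcal Q(V)=\sum_s\operatorname{tr}\Big(M\frac{Z_s^\top Z_s}dM\Theta_s\Big)-\operatorname{tr}(M\Lambda M)+2\langle h,U\rangle-\langle U,A_dU\rangle,$$
where $h=d^{-1}\sum_s\Xi_s^\top Z_sM\Theta_s$. Choose $U=A_d^{-1}h$.

Multiplying each $\Xi_s$ on the left by an independent Haar orthogonal matrix preserves its law and leaves $A_d$ unchanged. In $h$ we may therefore replace $Z_s$ by
$$\Gamma_s(\Gamma_s^\top\Gamma_s)^{-1/2}(Z_s^\top Z_s)^{1/2}=\Gamma_s\big(C_s^{1/2}+o(1)\big),$$
with independent standard Gaussian matrices $\Gamma_s$. Given the $\Xi_s$, the vector $h$ is then within $o(1)$ of a centered Gaussian vector with covariance
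$$\frac1d\sum_s(\Theta_sMC_sM\Theta_s)\otimes w_s^{(d)} .$$
Bounded quadratic forms in this vector have variance $O(1/d)$. By (7),
$$\langle h,A_d^{-1}h\rangle\to\sum_s\nu_s\operatorname{tr}\big(MC_sM\,\Theta_s(I+K_s)\Theta_s\big),\qquad|U|^2\le\frac C{1-\theta}\quad\text{w.h.p.}$$
Since $\Theta_s+\Theta_s(I+K_s)\Theta_s=K_s$, we conclude that
$$\mathcal Q(V)\to\sum_s\nu_s\operatorname{tr}(MC_sMK_s)-\operatorname{tr}(M\Lambda M)=\kappa .$$

Testing $\mathbf T$ on $V\Lambda^{1/2}$ gives $\lambda_1(\mathbf T)\ge1+c\,\kappa(1-\theta)$ w.h.p. For finitely many labels and $\alpha_+<\alpha\le2\alpha_+$, the constant $c$ is uniform in $\alpha$. In that case $\kappa$ and $1-\theta$ are both at least a constant times $\alpha-\alpha_+$. ∎

## Appendix C. Delocalization

Let $\mathcal X$ be the map $V\mapsto(u_i(V))_{i\le n}$. W.h.p. $\|\mathcal X\|\le C$. The matrix $\mathbf T$ is a function of the Gram matrices $X_s^\top X_s$, so the next lemma applies to its eigenvectors and resolvents.

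**Lemma C.1.** Let $V$ be a unit vector and $R$ a symmetric $dp\times dp$ matrix with $\|R\|=O(1)$. Suppose both are functions of $(X_s^\top X_s)_s$.

1. For fixed $\varepsilon\in(0,1)$, w.h.p. $\sum_{i\in S}|u_i(V)|^2\le C\varepsilon\log(e/\varepsilon)$ for every $S$ with $|S|\le\varepsilon n$.
2. Let $\mathcal G_{ij}$ be the $p\times p$ blocks of $\mathcal G=\mathcal XR\mathcal X^\top$. Let $m_s$ be the average of $\mathcal G_{ii}$ over class $s$, and let $s(i)$ be the class of sample $i$. Then w.h.p.
$$\max_{i,j}\big|\mathcal G_{ij}-\delta_{ij}m_{s(i)}\big|=O\big(\sqrt{\log d/d}\big).$$

*Proof.* Condition on all the $(z_i,y_i)$. Let $O_s$ be independent uniform rotations of $\mathbb R^{n_s}$ that fix the columns of $Z_s$. Replacing $X_s$ by $O_sX_s$ preserves the law of the data and does not change $V$ or $R$.

(1) Write $X_sV/\sqrt d=Z_sB_s/\sqrt d+E_s$ with $Z_s^\top E_s=0$. Since $C_s\succ0$, w.h.p. $|B_s|$ and $|E_s|$ are at most $C$.

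The direction of each column of $O_sE_s$ is uniform in a subspace of codimension $p$. It is therefore within $o(1)$ of $\xi/\sqrt{n_s}$, for a standard Gaussian vector $\xi$.

Among at most $n$ independent standard Gaussians, the $\varepsilon n$ largest squares sum to at most $Cn\varepsilon\log(e/\varepsilon)$ w.h.p. Apply this to each $\xi$ and to each coordinate of $(z_i)_{i\le n}$.

(2) Let $b_i$ be the projection of the $i$-th coordinate vector onto the orthogonal complement of the columns of $Z_{s(i)}$. The discarded part has squared norm $z_i^\top(Z_s^\top Z_s)^{-1}z_i\le C\log d/d$, w.h.p. for all $i$.

Up to the allowed error, each entry of $\mathcal G_{ij}$ after rotation is thus a bounded bilinear form in $O_{s(i)}^\top b_i$ and $O_{s(j)}^\top b_j$. The mean of the block is zero if the classes differ. Otherwise it is $\langle b_i,b_j\rangle(m_s+O(1/d))$.

An $O(1)$-Lipschitz function on a product of groups $SO(n_s-p)$ deviates from its mean by $t$ with probability at most $2e^{-cdt^2}$ (Meckes, 2019, Chapter 5). A union bound over $i,j$ completes the proof. ∎

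## Appendix D. Proofs of Theorems 3.3 and 3.5

Write $\lambda_1=\lambda_1(\mathbf T)$, and let $V_\star$ be a top unit eigenvector of the clean matrix $\mathbf T$. Let $\mathcal B$ be a set of exactly $k$ indices containing all the corrupted ones. Every high-probability event below concerns only the clean data, so the conclusions are uniform over adversaries.

Suppose $\mathbf S$ is symmetric and its compression satisfies $\lambda_1(\mathbf S^\perp)\le\beta$. Splitting a unit vector $V$ along $W$ and its complement gives
$$\langle V,\mathbf SV\rangle\le\beta+3\|\mathbf S-\beta\|\,|W^\top V| . \tag{8}$$

**Lemma D.1 (Rounding).** Assume the event of Proposition 3.2. Let $Y\succeq0$ have unit trace and satisfy $\langle Y,\lambda_1-\mathbf T\rangle\le g/(4p^2)$. Then any top unit eigenvector $\hat V$ of $Y$ satisfies $|W^\top\hat V|\ge cg$.

*Proof.* By interlacing, the spectral projection $\Pi$ of $\mathbf T$ onto $(1,\infty)$ has rank at most $p^2$. Since $\lambda_1-\mathbf T\succeq g(I-\Pi)$, we have $\operatorname{tr}(Y\Pi)\ge1/2$. Thus $\lambda_1(Y)\ge1/(2p^2)$.

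As $Y\succeq\lambda_1(Y)\hat V\hat V^\top$, it follows that $\langle\hat V,(\lambda_1-\mathbf T)\hat V\rangle\le g/2$. Hence $\langle\hat V,\mathbf T\hat V\rangle\ge1+g/2$, and (8) applies with $\beta=1$. ∎

### D.1 The trimmed method

Let $f(Y)$ be the objective (3). Every clean or corrupted term is nonnegative. Choosing $S=\mathcal B^c$ shows that
$$f(Y)\le\langle Y,\mathbf T\rangle\qquad\text{for all feasible }Y .$$

Any admissible $S$ contains all but at most $2k$ of the clean terms. By Lemma C.1(1),
$$f(V_\star V_\star^\top)\ge\lambda_1-C\varepsilon\log(e/\varepsilon).$$

A solution with additive error $g/(8p^2)$ therefore satisfies Lemma D.1 once $C\varepsilon\log(e/\varepsilon)\le g/(8p^2)$. The quantitative claim follows from the bound on $g$ in Proposition 3.2. ∎

### D.2 The sparse-slack method

Here $\Lambda=I$ and $\mathcal T=\Theta$. Fix a small $\delta>0$, and let $f$ be the objective (4).

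**A good feasible point.** Take $V=V_\star$. Put $e_i=L(\tilde y_i)\tilde u_i(V_\star)$ on $\mathcal B$ and $e_i=0$ elsewhere. Pruning gives $|e|^2\le C_0$. As $e$ has at most $pk$ nonzero entries, the $\ell_1$ constraint holds.

The negative terms vanish on $\mathcal B$. Since $k=o(n)$, Lemma C.1(1) gives $f\ge\lambda_1-o(1)$. A solution with additive error $\delta$ thus has $f\ge\lambda_1-2\delta$.

**Comparison with the clean matrix.** Take such a solution $(V,e)$. Define $\mathcal LV=(L(y_i)u_i(V))_i$ from the clean data. Let $e'$ equal $e$ off $\mathcal B$ and $\mathcal LV$ on $\mathcal B$. Choose $S=\mathcal B^c$ in (4), drop the corrupted negative terms, and add back the clean positive terms on $\mathcal B$. This gives
$$f\le\mathbb E\big[\langle V,\mathbf TV\rangle+2\langle e',\mathcal LV\rangle-|e'|^2\big].$$
With $\mathbf A=\lambda_1+\delta-\mathbf T\succeq\delta$, we obtain
$$3\delta\ge\mathbb E\big[\langle V,\mathbf AV\rangle-2\langle e',\mathcal LV\rangle+|e'|^2\big]. \tag{9}$$

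**The resolvent is nearly block diagonal.** Apply Lemma C.1(2) with $R=\mathbf A^{-1}$. By block inversion, $\mathbf A^{-1}$ differs from $(\lambda_1+\delta-\mathbf T^\perp)^{-1}$, extended by zero, by a bounded matrix of rank at most $p^2$. Also $(\lambda_1+\delta-\mathbf T^\perp)^{-1}\preceq A_d^{-1}$. Hence (7) gives $m_s\preceq I+K_s+o(1)$.

Since $G\succeq-I$,
$$L_s(I+K_s)L_s=(K_s)_-\preceq I/\gamma .$$
Fix $\tau\in(1/\gamma,1)$. Then w.h.p.
$$\mathcal L\mathbf A^{-1}\mathcal L^\top\preceq\tau I+\Delta,$$
where the entries of $\Delta$ are bounded in absolute value by some $\sigma=O(\sqrt{\log d/d})$. It follows that
$$2\langle e',\mathcal LV\rangle\le\tau\langle V,\mathbf AV\rangle+\tau^{-1}\langle e',\mathcal L\mathbf A^{-1}\mathcal L^\top e'\rangle\le\tau\langle V,\mathbf AV\rangle+|e'|^2+\tau^{-1}\langle e',\Delta e'\rangle . \tag{10}$$

**The error term.** Split $e'=e^\circ+e^\bullet$ into its parts off and on $\mathcal B$.

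- The $\ell_1$ constraint gives $|\mathbb E\langle e^\circ,\Delta e^\circ\rangle|\le Ck\sigma$.
- The vector $e^\bullet$ has at most $pk$ nonzero entries, and $\mathbb E|e^\bullet|^2\le\|\mathcal L\|^2\le C$. So $|\mathbb E\langle e^\bullet,\Delta e^\bullet\rangle|\le Ck\sigma$.
- By the $\ell_1$ constraint, each coordinate of $\Delta e^\circ$ has second moment at most $Ck\sigma^2$. Cauchy–Schwarz over the $pk$ coordinates in $\mathcal B$ gives $|\mathbb E\langle e^\bullet,\Delta e^\circ\rangle|\le Ck\sigma$.

By assumption $k\sigma\to0$. Combining (9) and (10) yields
$$(1-\tau)\langle Y,\lambda_1-\mathbf T\rangle\le3\delta+o(1).$$
Since $\tau$ does not depend on $\delta$, Lemma D.1 applies for small $\delta$. ∎

## Appendix E. Proof of Theorem 3.4

**Choice of $\Sigma$.** By Proposition 3.1, $\alpha\rho(H_\star)<1$. Let
$$\Sigma=(H_\star-G)\,\mathbf 1\{|H_\star-G|\le B\}.$$
Since $\rho$ is continuous, $H=G+\Sigma$ satisfies $\alpha\rho(H)<1$ for a large constant $B$. If $\alpha<\alpha_c$, this already holds with $\Sigma=0$.

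**Hermite coefficients.** Let $\mathrm{He}_j$ be the $j$-th Hermite tensor on $\mathbb R^p$. For clean data, put $c_j(y)=\mathbb E[\mathrm{He}_j(z)\mid y]/\sqrt{j!}$. Jensen's inequality gives $\mathbb E|c_j|^2\le p^j$. Let $\tilde c_j$ be the same coefficients under $\mathbb P$. Then $\tilde c_1=0$ and $\tilde c_2=H/\sqrt2$.

We use the identity
$$\mathrm{He}_j(z+h)=\sum_l\binom jl\operatorname{Sym}\big(h^{\otimes l}\otimes\mathrm{He}_{j-l}(z)\big).$$
The odd moments of $h$ vanish. For even $l$, Wick's formula gives $|\mathbb E[h^{\otimes l}\mid y]|\le\sqrt{l!}\,(B/\varepsilon)^{l/2}$. Hence
$$|\tilde c_j|\le|c_j|+\varepsilon\sum_{l=2}^j\binom jl^{1/2}(B/\varepsilon)^{l/2}|c_{j-l}| .$$
Therefore $\mathbb E|\tilde c_j|^2\le C^j\varepsilon^{2-j}$ for $j\ge3$.

**The advantage.** Let $W'$ be an independent copy of $W$, and put $R=W^\top W'$ and $r=|R|\le\sqrt p$. Expanding in the Hermite basis under $\mathbb Q$ gives
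$$\mathrm{Adv}_D^2=\mathbb E_R\Big[\Big(\sum_{j\ge0}t^j\,\mathbb E\langle\tilde c_j,R^{\otimes j}\tilde c_j\rangle\Big)^n\det(I-t^2RR^\top)^{-\lceil\log d\rceil/2}\Big]_{\le D}.$$
Here $[\cdot]_{\le D}$ is the sum of the coefficients of $t^0,\dots,t^D$ in the formal series. The determinant is the contribution of the probes.

The series is dominated coefficient by coefficient by $\Psi(tr)$, where
$$\Psi(v)=\exp\Big(\frac{n\rho(H)v^2}2+n\sum_{j\ge3}C^j\varepsilon^{2-j}v^j\Big)(1-v^2)^{-\lceil\log d\rceil/2}.$$
Fix $\beta\in(\alpha\rho(H),1)$. For a small constant $c_0$ and large $d$,
$$\Psi(v)\le e^{\beta dv^2/2}\qquad\text{for }0\le v\le c_0\varepsilon . \tag{11}$$

The matrix $R$ is a $p\times p$ corner of a Haar orthogonal matrix. Its density on $\{\|R\|\le1\}$ is proportional to $\det(I-R^\top R)^{(d-2p-1)/2}$ (Meckes, 2019, Chapter 2). This density is at most $Cd^{p^2/2}e^{-(d-2p-1)r^2/2}$. Thus $\mathbb Ee^{\beta'dr^2/2}=O(1)$ for every fixed $\beta'<1$.

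By (11), the region $r\le c_0\varepsilon$ contributes $O(1)$ to $\mathrm{Adv}_D^2$.

The region $r>c_0\varepsilon$ has probability at most $Ce^{-c_0^2\varepsilon^2d/4}$. Put $v=\sqrt{D/n}$, which is at most $c_0\varepsilon$ for large $d$. Since $\Psi$ has nonnegative coefficients, on this region
$$[\Psi(tr)]_{\le D}\le(r/v)^D\,\Psi(v)\le e^{CD\log d}.$$
The assumption on $D$ gives $D\log d=o(\varepsilon^2d)$. This region therefore also contributes $O(1)$, which proves part 1.

**From recovery to testing.** Under $\mathbb P$, w.h.p. at most $k$ samples are shifted. Run the estimator on the $n$ samples, and average $|\hat V^\top x|^2$ over the probes.

Given $\hat V$ and $W$, this average has variance $O(1/\log d)$. Its mean is $1$ under $\mathbb Q$. Under $\mathbb P$ its mean is $1+|W^\top\hat V|^2$, which is w.h.p. at least $1+c^2$. Thresholding at $1+c^2/2$ proves part 2. ∎

## Appendix F. Proof of Theorem 3.6

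Use the signed choice. A *relabeling* $\pi$ assigns to each clean covariate either a class or a symbol $\varnothing$, with $\mathcal T_\varnothing=0$. Let $\mathbf T(\pi)$ be the corresponding matrix. Call $\pi$ *$\varepsilon$-close* if it differs from the true classes in at most $\varepsilon n$ places. W.h.p. $\|\mathbf T(\pi)\|\le C$ for all $\pi$.

**Lemma F.1.** For every $\delta>0$ there is $\varepsilon>0$ such that, w.h.p., $\lambda_1(\mathbf T^\perp(\pi))\le1+\delta$ for all $\varepsilon$-close $\pi$.

*Proof.* Condition on labels with $n_s/d\to\nu_s$. The matrices $\mathbf T^\perp(\pi)$ depend only on the independent Gaussian matrix $\Xi$ obtained by stacking the $\Xi_s$. Appendix B.1 and the Gaussian tail of $\|\Xi\|$ give $\mathbb E\lambda_1(\mathbf T^\perp)\le1+o(1)$.

Fix $\pi$, and let $S$ be the set where it differs from the true classes. Let $\pi_0$ equal $\varnothing$ on $S$ and the true class elsewhere. The matrix $\mathbf T^\perp-\mathbf T^\perp(\pi_0)$ is independent of $\mathbf T^\perp(\pi_0)$, and its mean has norm at most $C\varepsilon$. By Jensen's inequality,
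$$\mathbb E\lambda_1(\mathbf T^\perp(\pi_0))\le1+C\varepsilon+o(1).$$

Let $m=\lfloor\varepsilon^{-1/2}\rfloor$. For small $\varepsilon$ we can choose $m$ disjoint subsets of $S^c$, each with the class counts that $\pi$ has on $S$ (ignoring $\varnothing$). Then
$$\mathbf T^\perp(\pi)=F+\sum_{l=0}^mB_l,\qquad\mathbf T^\perp(\pi_0)=F+\sum_{l=1}^mB_l,$$
where the $B_l$ are i.i.d. and independent of $F$. The first matrix is the average over $j\in\{0,\dots,m\}$ of $F+\frac{m+1}m\sum_{l\ne j}B_l$. Since $\lambda_1$ is convex and $\mathbb E\|\sum_{l\ge1}B_l\|\le C$,
$$\mathbb E\lambda_1(\mathbf T^\perp(\pi))\le\mathbb E\lambda_1(\mathbf T^\perp(\pi_0))+C/m\le1+C\sqrt\varepsilon+o(1).$$

On the event $\|\Xi\|^2\le C_1d$, the function $\lambda_1(\mathbf T^\perp(\pi))$ is $C/\sqrt d$-Lipschitz in $\Xi$. A Lipschitz extension has the same mean up to $o(1)$, uniformly in $\pi$. By Gaussian concentration, the extension exceeds its mean by $\delta/2$ with probability at most $e^{-c\delta^2d}$. There are at most $e^{Cn\varepsilon\log(e/\varepsilon)}$ close relabelings, so a union bound applies for small $\varepsilon$. ∎

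By Lemmas C.1(1) and F.1, for small $\varepsilon$ the following hold w.h.p. for all $2\varepsilon$-close $\pi$:
$$\langle V_\star,\mathbf T(\pi)V_\star\rangle\ge1+3g/4,\qquad\lambda_1(\mathbf T^\perp(\pi))\le1+g/4. \tag{12}$$

**Part 1.** The corrupted matrix is one of the $\mathbf T(\pi)$. By (12) and (8), its top eigenvector has overlap at least $cg$.

**Part 2.** For a unit vector $V$, compute the scores $\tilde u_i^\top\mathcal T(\tilde y_i)\tilde u_i$. Let $\Phi(V)$ be their sum after discarding the $k$ largest and the $k$ smallest. Output a maximizer $\hat V$ of $\Phi$ over a $c'g$-net of the unit sphere, which has $e^{O(d)}$ points.

The $j$-th smallest corrupted score lies between the $(j-k)$-th and the $(j+k)$-th smallest clean scores. Hence
$$\langle V,\mathbf T(\pi)V\rangle\le\Phi(V)\le\langle V,\mathbf T(\pi')V\rangle,$$
where $\pi$ erases the $2k$ largest clean scores and $\pi'$ erases the $2k$ smallest.

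For small $c'$, the left inequality and (12) give $\Phi\ge1+g/2$ at the net point nearest to $V_\star$. The right inequality, (12) and (8) then give $|W^\top\hat V|\ge cg$. ∎
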